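# A Two-Step Normal Form for Approximate Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that every approximately differentially private learner can be replaced by one call to the exponential mechanism, followed by one stability test (propose-test-release) of a deterministic function. For constant $\varepsilon$ and the usual range of $\delta$, the replacement costs a constant factor in sample size, whatever the task. The best previous general reduction that we know squares the sample size. The same construction amplifies $\delta$ at the optimal rate. A task solved under $(1,\delta_0)$-privacy with $n$ samples, where $e^{-n}\le\delta_0\le 1/(4n^2)$, is solved under $(\varepsilon,\delta)$-privacy with $O\big(\frac n\varepsilon(1+\frac{\log(1/\delta)}{\log(1/\delta_0)})\big)$ samples. We also determine what the normal form loses. For small $\varepsilon$, its worst-case cost in samples is a factor $\Theta(1/\varepsilon)$. On a fixed dataset of $n$ records, it turns $\delta$ into $\delta^{\Theta(\varepsilon/\log n)}$.

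## 1 Introduction

Differential privacy (DP) is the standard formal guarantee for learning from sensitive records (Dwork et al., 2006a,b). Its pure form has a simple structure, since every $\varepsilon$-DP algorithm can be written as an exponential mechanism (McSherry & Talwar, 2007). The approximate form, $(\varepsilon,\delta)$-DP, is more powerful in two ways that look unrelated. First, it can release an answer from an enormous set, provided the answer survives the modification of a few records (Dwork & Lei, 2009; Beimel et al., 2016). Second, by adding Gaussian noise it can estimate $k$ averages from about $\sqrt k$ samples, where pure privacy needs about $k$ (Steinke & Ullman, 2016).

This leaves two basic questions. Is there a short list of primitives from which every approximately private learner can be assembled at little cost in samples? And how fast can the sample complexity of a task grow as $\delta$ decreases? The best general answer to both that we know, due to Bun et al. (2023), turns $n$ samples into about $n^2$. That loss cancels the whole advantage of Gaussian noise.

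We answer both questions with a sample size linear in $n$. The guiding idea is **uniformity**. Approximate privacy allows a small set of exceptional outputs, and this set may depend on which records are changed. We show that after **subsampling**, a single exceptional set serves for all ways of erasing a bounded number of records. A **Poisson race** then converts this uniform guarantee into exact stability: given a suitable seed, the output is a deterministic function that is constant on a ball around the dataset. The seed can be chosen with pure privacy, which gives the normal form: **select once, test once.**

In formal terms, let $M$ be a $(1,\delta_0)$-DP mechanism on $n$ records, and let $M_N$ run $M$ on $n$ records drawn at random from a dataset of size $N$. We show that $M_N$ is close in total variation, on every dataset, to a two-step $(\varepsilon,\delta)$-DP mechanism as soon as
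$$
N\;\gtrsim\;\frac n\varepsilon\Big(1+\frac{\log(1/\delta)}{\log(1/\delta_0)}\Big). \tag{1.1}
$$
The sizes of the record universe and of the output set do not enter the bound.

Our results are organized as follows:

- In Section 2, we define two-step mechanisms and show that they satisfy a **uniform** version of group privacy.
- Section 3 gives two *negative results*, both based on a private mechanism that releases a **secret shared by very few records**. They identify the losses that any such normal form must incur.
- Section 4 contains the main construction. Theorem 1 establishes (1.1), and Corollary 1 deduces the **optimal amplification of $\delta$**. Theorem 2 treats a fixed dataset without subsampling. The two theorems match the two negative results.
- In Section 4.1, we show that for constant error the seed can be **independent of the data**. A stability test alone then suffices, and so does Gaussian noise on a few scalar queries.

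### 1.1 Related Work

The closest work concerns **replicability**. Ghazi et al. (2021) used correlated sampling to build private learners. Bun et al. (2023) converted every private learner with polynomially small $\delta_0$ into a replicable one, and then back into an $(\varepsilon,\delta)$-DP one. This amplifies $\delta$ with a sample size quadratic in $n$. They also showed that the quadratic loss is necessary for replicability. We need the output to survive a few adversarial changes, rather than a fresh draw of the whole sample, and this costs only a linear number of samples.

Steinke (2025) raised the question of which **primitives** suffice for private selection. Leeman & Manurangsi (2026) gave a nearly optimal solution with Gaussian queries, and Asi et al. (2026) proved lower bounds for linear queries. Our first step uses an idea of Leeman and Manurangsi, which is to select privately a random instance that has a large gap. General routes from **robustness** to privacy also use the exponential mechanism and stability tests (Liu et al., 2022; Asi et al., 2023; Hopkins et al., 2023). They start from a robust estimator.

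We borrow several other tools. Kohli & Laskowski (2023) and Ghazi et al. (2023) obtain privacy from conditions that involve only **deletions**, and the latter also take a union bound over deleted sets, as we do in Theorem 2. The race is the Poisson functional representation (Li & El Gamal, 2018). Lipschitz extensions are used as in Kasiviswanathan et al. (2013). Our results differ from earlier structural results in two respects. **(I)** Kairouz et al. (2015) split an $(\varepsilon,\delta)$-DP mechanism into a pure part and a rare failure for each *pair* of neighboring datasets. Our decomposition is one algorithm, valid on all datasets. **(II)** Ordinary amplification by subsampling (Kasiviswanathan et al., 2011) reduces $\delta$ by the factor $N/n$. After our correction, $\delta$ falls *exponentially* in $N/n$.

**Notation.** Records lie in a finite set $\mathcal Z$ and outputs in a finite set $\mathcal Y$. We write $d$ for Hamming distance, $[n]=\{1,\dots,n\}$, and $\log$ for the natural logarithm. A mechanism on $\mathcal Z^n$ with output laws $p_x$ is $(\varepsilon,\delta)$-DP if $p_x(O)\le e^\varepsilon p_{x'}(O)+\delta$ for all events $O$ whenever $d(x,x')\le1$. For finite outputs this is equivalent to $\sum_y(p_x(y)-e^\varepsilon p_{x'}(y))_+\le\delta$. Two mechanisms are *$\beta$-close* if their output laws are within total variation distance $\beta$ on every dataset. For $S\subseteq[n]$, $x^S$ denotes $x$ with the entries in $S$ replaced by an erasure symbol. We use the bound $\Pr[\mathrm{Lap}(1/\varepsilon)>u]\le\frac12e^{-\varepsilon u}$, valid for all real $u$.

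## 2 Two-step mechanisms

For $g:\mathcal Z^n\to\mathcal Y$, the distance to instability is
$$
D_g(x)=\min\{d(x,x'):g(x')\ne g(x)\},
$$
with $\min\emptyset=\infty$. The *stability test* $\mathrm{Stab}_{\varepsilon,\delta}(g,x)$ outputs $g(x)$ if
$$
D_g(x)+\mathrm{Lap}(1/\varepsilon)>1+\log(1/\delta)/\varepsilon,
$$
and outputs $\bot$ otherwise (Dwork & Lei, 2009; Thakurta & Smith, 2013). It is $(\varepsilon,\delta)$-DP for every $g$. Indeed, $D_g$ has sensitivity one, and if two neighbors have different values of $g$, each passes the test with probability $\delta/2$.

**Definition 1 (Two-step mechanism).** A *two-step $(\varepsilon,\delta)$-mechanism* draws a seed $s$ from an $(\varepsilon/2,0)$-DP mechanism and outputs $\mathrm{Stab}_{\varepsilon/2,\delta}(g_s,x)$, where the function $g_s$ is determined by the seed. A *multi-step $(\varepsilon,\delta)$-mechanism* is any finite adaptive sequence of pure DP mechanisms and stability tests, followed by post-processing, whose parameters satisfy $\sum_i\varepsilon_i\le\varepsilon$ and $\sum_i\delta_i\le\delta$ on every run.

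Our constructions have two steps, and they are $(\varepsilon,\delta)$-DP by basic composition. Our lower bounds allow any number of steps. They rest on the following property.

**Proposition 1.** *Let $k_x$ be the output laws of a multi-step $(\varepsilon,\delta)$-mechanism. For every $x$ and $h\ge0$ there is a measure $k_x^\circ\le k_x$, of mass at least $1-\delta e^{\varepsilon h}$, such that $k_x^\circ\le e^{\varepsilon h}k_{x'}$ for all $x'$ with $d(x,x')\le h$.*

*Proof.* Call a run on $x$ bad if some test passes on a function $g$ with $D_g(x)\le h$. Given the past, such a test passes with probability at most $\delta_ie^{\varepsilon_ih}$. Bad runs therefore have probability at most $\delta e^{\varepsilon h}$. Let $k_x^\circ$ be the output measure of the other runs.

Along these runs, the outcome of step $i$ is at most $e^{\varepsilon_ih}$ times as likely under $x$ as under $x'$. For a pure step, and for the pass-or-fail bit of a test, this is group privacy. A test that passes releases the same value on both datasets, because $D_g(x)>h$. Multiplying over the steps proves the claim. ∎

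Ordinary group privacy gives a similar inequality, but its exceptional mass depends on $x'$. Here the exceptional mass is common to all $x'$ in the ball.

### 2.1 Statistical tasks and subsampling

A *statistical task* is a family of distributions $P$ on $\mathcal Z$, each with a set of correct outputs. A mechanism solves it with $n$ samples and failure probability $\beta$ if, for every $P$ in the family, its output on $x\sim P^n$ is correct with probability at least $1-\beta$. PAC learning, estimation and testing all have this form.

For $M$ on $\mathcal Z^n$ and $N\ge n$, let $M_N(x)=M(x_\sigma)$, where $\sigma$ is a uniformly random tuple of $n$ distinct elements of $[N]$. If $x\sim P^N$ then $x_\sigma\sim P^n$. Thus $M_N$ solves every task that $M$ solves, with the same failure probability.

## 3 The limits of multi-step mechanisms

Consider a population with $m$ types of individuals. Each tuple $I\in[m]^r$ has a secret $a_I\in[Q]$, and an individual of type $j$ knows the secrets of the tuples that contain $j$. The goal is to output any correct pair $(I,a_I)$.

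An approximately private mechanism can check that the dataset is nearly consistent and then release the secret of a uniformly random tuple. On a nearly consistent dataset, one record affects only a tiny fraction of the decoded secrets. Proposition 1, however, prevents a multi-step mechanism from releasing a secret that has few holders. This gives the following two results.

**Proposition 2 (Fixed datasets).** *Suppose that $\delta\le1/n$ and $4\log(1/\delta)/\varepsilon+2\le\sqrt n$. For every $Q$ there is an $(\varepsilon,\delta)$-DP mechanism on $n$ records such that every multi-step $(\varepsilon',\delta')$-mechanism that is $\frac14$-close to it satisfies*
$$
\delta'\ge\tfrac12\,\delta^{3\varepsilon'/\log n}-1/Q .
$$

**Proposition 3 (Independent samples).** *Suppose that $\delta\le1/16$, and let $m$ be an integer with*
$$
16\log(1/\delta)/\varepsilon+8\le m\le\tfrac14e^{1/(8\varepsilon)}.
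$$
*There is a statistical task that an $(\varepsilon,\delta)$-DP mechanism solves with $n=6m$ samples and failure probability $e^{-m}+2\delta$. Every multi-step $(\varepsilon,\delta)$-mechanism that solves it with failure probability $\frac14$ needs at least $n/(96\varepsilon)$ samples.*

Both propositions are proved in Appendix A.

**Remark 1 (Small groups can be exposed).** Take $\delta=n^{-10}$ in Proposition 2. The mechanism then almost always publishes a secret known to at most 20 records, even for $\varepsilon=n^{-1/3}$. Group privacy is not violated, since each particular group is exposed with tiny probability.

A normal form must therefore lose a factor $1/\varepsilon$ in samples, or a factor $(\log n)/\varepsilon$ in the exponent of $\delta$ when no extra samples are allowed. We now show that it need not lose more.

## 4 From approximate privacy to two steps

Which mechanisms can be put in two-step form? Proposition 1 suggests asking for an exceptional mass that is common to a whole ball. It is enough to ask this for erasures.

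**Definition 2 (Uniform privacy).** A mechanism with laws $p_x$ is *$(\lambda,R,\zeta)$-uniformly private* if the following holds. There are weights $w_u:\mathcal Y\to[0,\infty)$, indexed by the datasets $u$ with at most $R$ erasures, with $w_x=p_x$ when nothing is erased. For every $x$ there is $V_x:\mathcal Y\to[0,\infty)$ with $\sum_yV_x(y)\le\zeta$ such that, for all $|S|\le R$, point by point on $\mathcal Y$,
$$
w_{x^S}\le e^{\lambda|S|}(p_x+V_x),\qquad p_x\le e^{\lambda|S|}(w_{x^S}+V_x). \tag{4.1}
$$

The construction rests on two lemmas.

**Lemma 1.** *Let $M$ be $(1,\delta_0)$-DP on $\mathcal Z^n$, and let $n+R\le N/2$. Then $M_N$ is $(6n/N,\,R,\,2n\delta_0)$-uniformly private, with weights that satisfy $w_{x^S}\le w_x$.*

The proof, in Appendix B.1, swaps each erased record for one outside the subsample. The exceptional mass $2n\delta_0$ does not grow with $R$ or $N$, because no union bound over $S$ is taken.

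**Lemma 2.** *Let a mechanism be $(\lambda,R,\zeta)$-uniformly private with $R\ge2$. Put $b=\lambda R$ and suppose that $\zeta\le e^{-9b}$. For all $\varepsilon\ge32\lambda$ and $\delta\in[e^{-\varepsilon R/16},1)$, the mechanism is $50e^{-b}$-close to a two-step $(\varepsilon,\delta)$-mechanism.*

The two-step mechanism is Algorithm 1 below, and the proof is in Appendix B.2. It samples the output as the winner of a race. Stability depends on the winner's lead over the runner-up, and this lead is independent of the winner's identity. We can therefore favor seeds with a large lead while hardly changing the output law.

**Theorem 1 (Select once, test once).** *Let $M$ be $(1,\delta_0)$-DP on $\mathcal Z^n$, and let $b\in[1,n]$ satisfy $2n\delta_0\le e^{-9b}$. For all $\varepsilon\in(0,1]$, $\delta\in(0,1)$ and*
$$
N\ge\frac{192\,n}{\varepsilon}\Big(1+\frac{\log(1/\delta)}{b}\Big), \tag{4.2}
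$$
*the mechanism $M_N$ is $50e^{-b}$-close to a two-step $(\varepsilon,\delta)$-mechanism.*

*Proof.* Set $\lambda=6n/N$ and $R=b/\lambda$. Since $N\ge192n$ and $1\le b\le n$, we have $2\le R\le N/6$ and $n+R\le N/2$. Lemma 1 gives $(\lambda,R,e^{-9b})$-uniform privacy. By (4.2), $\varepsilon\ge32\lambda$ and $\varepsilon R/16=\varepsilon bN/(96n)\ge\log(1/\delta)$. Lemma 2 applies. ∎

**Corollary 1 (Amplification of $\delta$).** *Suppose that a $(1,\delta_0)$-DP mechanism solves a statistical task with $n$ samples and failure probability $\beta$. Let $\varepsilon\in(0,1]$ and $\delta\in(0,1)$.*

*(a) If $e^{-n}\le\delta_0\le1/(4n^2)$, a two-step $(\varepsilon,\delta)$-mechanism solves the task with failure probability $\beta+50\delta_0^{1/18}$ and*
$$
O\Big(\frac n\varepsilon\Big(1+\frac{\log(1/\delta)}{\log(1/\delta_0)}\Big)\Big)
$$
*samples. For $(\varepsilon,\delta)=(1,\delta_0)$ this is $O(n)$.*

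*(b) For every $\gamma\in(0,1)$ there is $c_\gamma>0$ with the following property. If $\delta_0\le c_\gamma/n$, a two-step $(\varepsilon,\delta)$-mechanism solves the task with failure probability $\beta+\gamma$ and $O_\gamma(n\log(e/\delta)/\varepsilon)$ samples.*

*Proof.* For (a), take $b=\log(1/\delta_0)/18\le n$, so that $2n\delta_0\le\sqrt{\delta_0}=e^{-9b}$. If $b<1$ the failure bound exceeds one and there is nothing to prove. For (b), take $b=\log(50/\gamma)$ and $c_\gamma=e^{-9b}/(2\lceil b\rceil)$. If $n<b$, first increase $n$ to $\lceil b\rceil$ by letting the mechanism ignore the extra records. ∎

**Remark 2 (Optimality).** For $\delta\le\min\{\delta_0,\varepsilon^2/16\}$, part (a) is optimal among all private mechanisms, by the standard example of a rare secret. Each record equals an unknown $a\in[Q]$ with probability $1/m$ and is blank otherwise. A stability test on the most frequent nonblank value finds $a$ under $(1,\delta_0)$-DP with $n=O(m\log(1/\delta_0))$ samples.

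With $N$ samples, at most $4N/m$ records are nonblank with probability at least $\frac34$. Group privacy, applied against the blank dataset, bounds the success probability for uniform $a$ by $\frac14+e^{4\varepsilon N/m}(1/Q+\delta/\varepsilon)$. For $Q\ge1/\delta$, success probability $\frac34$ therefore requires $N=\Omega(m\log(1/\delta)/\varepsilon)$.

The order of $\delta_0$ in part (b) is also necessary, since publishing one random record is $(0,1/n)$-DP.

**Remark 3.** Corollary 1 removes extra powers of $\log(1/\delta)$ from any sample bound. Fix $c\ge1$, and suppose that $A\log^c(1/\delta)$ samples suffice at $\varepsilon=1$, with $A$ large. Taking $\delta_0=A^{-3}$ shows that $O(A\log^{c-1}(A)\log(1/\delta)/\varepsilon)$ samples suffice for all $\delta\le1/A$, with additional failure probability $50A^{-1/6}$.

Without extra records, we obtain uniform privacy from a union bound.

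**Theorem 2 (Fixed datasets).** *Let $M$ be $(\varepsilon,\delta)$-DP on $\mathcal Z^n$, let $\varepsilon'\ge32\varepsilon$, and suppose that $\log\frac1{2\delta}\ge2(\log n+\varepsilon')$. Then $M$ is $50\sqrt{\delta'}$-close to a two-step $(\varepsilon',\delta')$-mechanism on $\mathcal Z^n$, where*
$$
\delta'=(2\delta)^{\varepsilon'/(16(\log n+\varepsilon'))}.
$$

The proof is in Appendix B.3. For $\varepsilon'\le\log n$, the exponent matches Proposition 2 up to a constant factor.

### 4.1 Example: a seed that ignores the data

The first step can be omitted if we accept a sample size that is inversely proportional to the error.

**Proposition 4.** *Let $\beta\in(0,\frac14]$, and let $M$ be $(1,\delta_0)$-DP on $\mathcal Z^n$ with $2n\delta_0\le\beta^2$.*

*(a) For $R\ge1$ and $N\ge6nR/\beta$, there is a random function $g:\mathcal Z^N\to\mathcal Y$, drawn independently of the data, with the following property. For every $x$, the law of $g(x)$ is within total variation distance $3\beta$ of that of $M_N(x)$, and $\Pr[D_g(x)>R/2]\ge1-3\beta$.*

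*(b) For $\rho\in(0,1]$ and some $N=O\big(\frac n\beta\sqrt{\log(|\mathcal Y|/\beta)/\rho}\,\big)$, the mechanism $M_N$ is $4\beta$-close to one that post-processes $O(\log(|\mathcal Y|/\beta))$ nonadaptive scalar queries with Gaussian noise. That mechanism is $\rho$-zero-concentrated DP in the sense of Bun & Steinke (2016).*

The proof is in Appendix B.4. To illustrate part (a), let $M$ be the Gaussian mechanism for $k$ averages of binary attributes, rounded to a finite grid. We obtain an estimator with constant error that uses $\tilde O(R\sqrt k)$ samples. With probability $0.99$ over a seed drawn in advance, *no* modification of $R$ records changes any of its $k$ coordinates. Up to logarithmic factors, the square-root advantage of Gaussian noise is thus available from exact stability.

### 4.2 Algorithm: race, select, test

We now describe the mechanism of Lemma 2. Recall that $b=\lambda R$, and put $\kappa=e^{-b}$.

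**The race.** A seed is $s=(s_{y,1},s_{y,2})_{y\in\mathcal Y}$. Under the base law $\nu$, these are the first two arrival times of independent unit-rate Poisson processes, one for each $y$. At a possibly erased dataset $u$, runner $(y,i)$ arrives at time $s_{y,i}/w_u(y)$, which is infinite if $w_u(y)=0$. Let $T_1(u)\le T_2(u)$ be the two smallest times. Let $W(u)$ be the label $y$ of the first runner, with ties broken in a fixed order. The *lead* is
$$
\Gamma(u)=\log\big(T_2(u)/T_1(u)\big).
$$
If $w_u\equiv0$, set $W(u)=\bot$ and $\Gamma(u)=0$.

For an unerased $x$, superposing the processes gives a unit-rate Poisson process whose labels are independent draws from $p_x$. The ratio $T_1(x)/T_2(x)$ is uniform on $[0,1]$. Hence, under $\nu$,
$$
W(x)\sim p_x\quad\text{and}\quad\Gamma(x)\sim\mathrm{Exp}(1)\quad\text{are independent.} \tag{4.3}
$$

**The function.** Define the *core* of $y$ by
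$$
C_y=\{x:\ W(x^S)=y\text{ for all }|S|\le R\}.
$$
Distinct cores are more than $R$ apart: if $x$ and $x'$ differ exactly on $S$ and $|S|\le R$, then $x^S=x'^S$. We may therefore set $g_s(x)=y$ when $d(x,C_y)\le R/2$, and give $g_s$ a fixed arbitrary value elsewhere. Then
$$
x\in C_y\quad\Longrightarrow\quad g_s(x)=y\ \text{ and }\ D_{g_s}(x)>R/2. \tag{4.4}
$$

**The score.** Put $\phi_s(x)=\min\{\Gamma(x),4b\}$, and let
$$
G_s=\{x:\ |\Gamma(x^S)-\Gamma(x)|\le2\lambda|S|+2\kappa\text{ for all }|S|\le R\}.
$$
The score of $s$ is
$$
f_s(x)=\min\Big\{4b,\ \min_{x'\in G_s}\big(\phi_s(x')+4\lambda\,d(x,x')\big)\Big\}. \tag{4.5}
$$

> **Algorithm 1.** Two-step form of a uniformly private mechanism.
>
> 1. **Parameters** weights $w$, and $\lambda,R,\varepsilon,\delta$
> 2. **Input** dataset $x$
> 3. Draw $s$ with density proportional to $\exp(2f_s(x))$ with respect to $\nu$
> 4. **Return** $\mathrm{Stab}_{\varepsilon/2,\delta}(g_s,x)$

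## 5 Conclusion

We showed that one exponential mechanism and one stability test suffice for every statistical task that is solvable under approximate privacy. We determined the worst-case cost of this normal form, both in samples and on fixed datasets, and obtained the optimal general amplification of $\delta$.

The results have two main limitations. **(I)** They are information-theoretic. Algorithm 1 needs the output probabilities of the original mechanism and searches over datasets, so it is not efficient in general. We also assumed finite record and output sets, although our two-step bounds do not depend on their sizes. **(II)** The lower bounds of Section 3 concern mechanisms whose privacy parameters are added up. They do not cover long sequences of steps accounted for by advanced composition.

## References

- H. Asi, V. Feldman, J. Nelson, H. L. Nguyen, K. Talwar, and S. Zhou. Complexity of differentially private selection via federated APIs. arXiv:2610.38789, 2026.
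- H. Asi, J. Ullman, and L. Zakynthinou. From robustness to privacy and back. *ICML*, 2023.
- A. Beimel, K. Nissim, and U. Stemmer. Private learning and sanitization: Pure vs. approximate differential privacy. *Theory of Computing*, 2016.
- M. Bun, M. Gaboardi, M. Hopkins, R. Impagliazzo, R. Lei, T. Pitassi, S. Sivakumar, and J. Sorrell. Stability is stable: Connections between replicability, privacy, and adaptive generalization. *STOC*, 2023.
- M. Bun and T. Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. *TCC*, 2016.
- C. Dwork, K. Kenthapadi, F. McSherry, I. Mironov, and M. Naor. Our data, ourselves: Privacy via distributed noise generation. *EUROCRYPT*, 2006a.
- C. Dwork and J. Lei. Differential privacy and robust statistics. *STOC*, 2009.
- C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. *TCC*, 2006b.
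- B. Ghazi, P. Kamath, R. Kumar, P. Manurangsi, R. Meka, and C. Zhang. User-level differential privacy with few examples per user. *NeurIPS*, 2023.
- B. Ghazi, R. Kumar, and P. Manurangsi. User-level differentially private learning via correlated sampling. *NeurIPS*, 2021.
- S. B. Hopkins, G. Kamath, M. Majid, and S. Narayanan. Robustness implies privacy in statistical estimation. *STOC*, 2023.
- P. Kairouz, S. Oh, and P. Viswanath. The composition theorem for differential privacy. *ICML*, 2015.
- S. P. Kasiviswanathan, H. K. Lee, K. Nissim, S. Raskhodnikova, and A. Smith. What can we learn privately? *SIAM Journal on Computing*, 2011.
- S. P. Kasiviswanathan, K. Nissim, S. Raskhodnikova, and A. Smith. Analyzing graphs with node differential privacy. *TCC*, 2013.
- N. Kohli and P. Laskowski. Differential privacy for black-box statistical analyses. *PoPETs*, 2023.
- E. Leeman and P. Manurangsi. Nearly-optimal private selection via Gaussian mechanism. *FORC*, 2026. arXiv:2511.06871.
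- C. T. Li and A. El Gamal. Strong functional representation lemma and applications to coding theorems. *IEEE Transactions on Information Theory*, 2018.
- X. Liu, W. Kong, and S. Oh. Differential privacy and robust statistics in high dimensions. *COLT*, 2022.
- F. McSherry and K. Talwar. Mechanism design via differential privacy. *FOCS*, 2007.
- T. Steinke. Open problem: Selection via low-sensitivity queries. DifferentialPrivacy.org, 2025.
- T. Steinke and J. Ullman. Between pure and approximate differential privacy. *Journal of Privacy and Confidentiality*, 2016.
- A. Thakurta and A. Smith. Differentially private feature selection via stability arguments, and the robustness of the Lasso. *COLT*, 2013.

## A Proofs for Section 3

### A.1 Releasing a shared secret

A *table* is $a=(a_I)_{I\in[m]^r}$ with entries in $[Q]$. The record of type $j$ under $a$ is $z_j(a)=(j,(a_I)_{I\ni j})$, and $\mathcal Z$ is the set of all such records. Let $n\ge m$. A dataset in $\mathcal Z^n$ is *$\alpha$-valid* if all its records come from one table and at most $\alpha m$ types are absent.

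For every $x\in\mathcal Z^n$, fix a nearest $\alpha$-valid dataset $\hat x$ and a table $\hat a(x)$ consistent with $\hat x$. Put $\Delta(x)=d(x,\hat x)$ and $t=\log(1/\delta)/\varepsilon$. If $\Delta(x)+\mathrm{Lap}(1/\varepsilon)\le t$, the mechanism $M^\alpha$ outputs $(I,\hat a(x)_I)$ for a uniformly random $I\in[m]^r$. Otherwise it outputs $\bot$.

**Lemma 3.** *If $(\alpha+(4t+2)/m)^r\le\delta$, then $M^\alpha$ is $(\varepsilon,\delta)$-DP. On an $\alpha$-valid dataset generated from $a$, it outputs a correct pair with probability at least $1-\delta/2-\alpha^r$.*

*Proof.* The function $\Delta$ has sensitivity one, so the decision whether to output $\bot$ is $\varepsilon$-DP. Let $x,x'$ be neighbors.

If $\Delta(x)>2t$, the mechanism outputs a pair on $x$ with probability at most $\delta/2$. Hence $p_x(O)\le e^\varepsilon p_{x'}(O)+\delta$ for every $O$.

If $\Delta(x)\le2t$, then $d(\hat x,\hat x')\le4t+2$. All but at most $\alpha m+4t+2$ types therefore occur in a record common to $\hat x$ and $\hat x'$. The tables $\hat a(x)$ and $\hat a(x')$ agree on every tuple that contains such a type, so they differ on at most a $\delta$ fraction of the tuples. The same inequality follows.

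On a valid dataset, $\Delta=0$ and the probability of $\bot$ is $\delta/2$. The released secret is correct unless all $r$ types in $I$ are absent. ∎

**Lemma 4.** *Fix a sequence of types, and let $x(a)$ be the dataset with these types generated from $a$. Suppose that each secret is held by at most $h$ records. For a uniformly random table $a$, a multi-step $(\varepsilon',\delta')$-mechanism outputs a correct pair on $x(a)$ with probability at most $e^{\varepsilon'h}(\delta'+1/Q)$.*

*Proof.* Let $a^I$ be $a$ with entry $I$ redrawn uniformly. Then $d(x(a),x(a^I))\le h$. By Proposition 1, the success probability is at most
$$
\delta'e^{\varepsilon'h}+\mathbb E\sum_Ik^\circ_{x(a)}(I,a_I)\le\delta'e^{\varepsilon'h}+e^{\varepsilon'h}\sum_I\mathbb E\,k_{x(a^I)}(I,a_I).
$$
The table $a^I$ is uniform and independent of $a_I$. The last sum therefore equals $\frac1Q\,\mathbb E\sum_{I,c}k_{x(a)}(I,c)\le\frac1Q$. ∎

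### A.2 Proposition 2

Take $m=n$, $\alpha=0$ and $r=\lceil2\log(1/\delta)/\log n\rceil\le3\log(1/\delta)/\log n$. Then $((4t+2)/n)^r\le n^{-r/2}\le\delta$, so Lemma 3 applies.

On datasets with one record of each type, $M^0$ succeeds with probability at least $\frac34$. A mechanism that is $\frac14$-close to it succeeds with probability at least $\frac12$. Lemma 4 with $h=r$ gives
$$
\delta'+1/Q\ge\tfrac12e^{-\varepsilon'r}\ge\tfrac12\delta^{3\varepsilon'/\log n}.\qquad∎
$$

### A.3 Proposition 3

Take $\alpha=\frac14$, $Q\ge1/\delta$ and $r=\lceil\log_2(1/\delta)\rceil\le2\log(1/\delta)$. For each table $a$, let $P_a$ be the law of $z_j(a)$ for a uniformly random type $j$. The task is to output a correct pair.

Since $4t+2\le m/4$, Lemma 3 applies. A sample of size $6m$ misses more than $m/4$ types with probability at most $2^m(3/4)^{6m}\le e^{-m}$. This proves the upper bound.

Now let a multi-step $(\varepsilon,\delta)$-mechanism succeed with probability $\frac34$ from $N$ samples. The number $B$ of records of a given type satisfies $\mathbb Ee^B\le e^{2N/m}$. With probability at least $\frac34$, every type therefore occurs at most $2N/m+\log(4m)$ times. On this event, Lemma 4 applies with $h=r(2N/m+\log(4m))$. It gives $\frac12\le2\delta e^{\varepsilon h}$, and so
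$$
\varepsilon h\ge\log\frac1{4\delta}\ge\frac12\log\frac1\delta\ge\frac r4.
$$
Thus $2N/m\ge\frac1{4\varepsilon}-\log(4m)\ge\frac1{8\varepsilon}$, that is, $N\ge n/(96\varepsilon)$. ∎

## B Proofs for Section 4

### B.1 Lemma 1

Let $\mu_v$ be the output law of $M$ on $v\in\mathcal Z^n$. We identify a tuple $\sigma$ with its set of entries when convenient. Define
$$
w_{x^S}(y)=\mathbb E_\sigma\big[\mu_{x_\sigma}(y)\,\mathbf 1\{\sigma\cap S=\emptyset\}\big].
$$
This depends only on $x^S$, and $w_x$ is the law of $M_N(x)$. We have $w_{x^S}\le w_x$, which gives the first inequality in (4.1).

Fix $x$. For $j\in\sigma$ and $j'\notin\sigma$, let $\sigma^{j\to j'}$ be the tuple with $j'$ in the position of $j$. Put
$$
v_{\sigma,j,j'}=\big(\mu_{x_\sigma}-e\,\mu_{x_{\sigma^{j\to j'}}}\big)_+,\qquad
V^j=\frac2N\,\mathbb E_\sigma\Big[\mathbf 1\{j\in\sigma\}\sum_{j'\notin\sigma}v_{\sigma,j,j'}\Big],\qquad
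V_x=\sum_{j=1}^NV^j.
$$
Privacy of $M$ gives $\sum_yv_{\sigma,j,j'}(y)\le\delta_0$. Hence $\sum_yV_x(y)\le\frac2Nn(N-n)\delta_0\le2n\delta_0$.

Let $j\notin S$ and $|S\cup\{j\}|\le R$. Consider a tuple $\sigma$ that contains $j$ and avoids $S$. There are $N-n-|S|\ge N/2$ indices $j'$ outside $\sigma\cup S$. Summing over them the inequality $\mu_{x_\sigma}\le e\,\mu_{x_{\sigma^{j\to j'}}}+v_{\sigma,j,j'}$ gives
$$
\mu_{x_\sigma}\le\frac2N\sum_{j'\notin\sigma\cup S}\big(e\,\mu_{x_{\sigma^{j\to j'}}}+v_{\sigma,j,j'}\big).
$$
Each tuple $\sigma^{j\to j'}$ here avoids $S\cup\{j\}$. Conversely, every tuple that avoids $S\cup\{j\}$ arises from exactly $n$ pairs $(\sigma,j')$, one for each position. Summing over $\sigma$ with the uniform weights, we obtain
$$
w_{x^S}-w_{x^{S\cup\{j\}}}\le\frac{2en}N\,w_{x^{S\cup\{j\}}}+V^j.
$$
With $\lambda=6n/N$, it follows that $w_{x^S}\le e^\lambda w_{x^{S\cup\{j\}}}+V^j$. Erasing the elements of a set $S$ one at a time now yields
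$$
w_x\le e^{\lambda|S|}\Big(w_{x^S}+\sum_{j\in S}V^j\Big)\le e^{\lambda|S|}(w_{x^S}+V_x).\qquad∎
$$

### B.2 Lemma 2

We analyze Algorithm 1.

**Privacy.** By (4.5), $f_s$ takes values in $[0,4b]$ and changes by at most $4\lambda$ between neighbors. The unnormalized density of the seed and its normalizing constant each change by a factor of at most $e^{8\lambda}$. The first step is thus $(16\lambda,0)$-DP, and $16\lambda\le\varepsilon/2$. Algorithm 1 is therefore a two-step $(\varepsilon,\delta)$-mechanism.

For accuracy we may assume $b\ge1$, since otherwise $50e^{-b}>1$. Fix a dataset $x$, and write $p=p_x$ and $V=V_x$.

**Typical labels.** Call $y$ *typical* if $p(y)>0$ and $V(y)\le\frac12e^{-2b}p(y)$. For typical $y$ and $|S|\le R$, (4.1) gives
$$
e^{-\lambda|S|}(1-\kappa/2)\le\frac{w_{x^S}(y)}{p(y)}\le e^{\lambda|S|}(1+\kappa/2).
$$
Therefore
$$
\big|\log w_{x^S}(y)-\log p(y)\big|\le\lambda|S|+\kappa. \tag{B.1}
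$$
For every other label, $p(y)\le2e^{2b}V(y)$. By (4.1), the quantity $\bar w(y)=\max_{|S|\le R}w_{x^S}(y)$ is then at most $3e^{3b}V(y)$. Hence
$$
\sum_{y\text{ atypical}}\bar w(y)\le3e^{-6b}. \tag{B.2}
$$
In particular, the typical labels have $p$-mass at least $\frac12$.

**A good event.** Draw $s\sim\nu$. Let $T$ be the second arrival time at $x$ among runners with typical labels, so that $\mathbb ET\le4$. Let $U=\min_{y\text{ atypical}}s_{y,1}/\bar w(y)$. This variable is independent of $T$, and by (B.2) it is exponential with rate at most $3e^{-6b}$. The event $\mathcal E=\{U>e^{b+\kappa}T\}$ therefore satisfies
$$
\nu(\mathcal E^c)\le3e^{-6b}e^{b+\kappa}\,\mathbb ET\le18e^{-5b}. \tag{B.3}
$$

Suppose that $\mathcal E$ holds and $|S|\le R$. At $x^S$, two typical runners arrive by time $e^{b+\kappa}T$, and no atypical runner arrives before time $U$. The first two runners at $x^S$ are thus typical. By (B.1), the logarithm of each typical arrival time differs from its value at $x$ by at most $\lambda|S|+\kappa$. The same bound holds for their order statistics. We conclude that on $\mathcal E$:

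1. The dataset $x$ belongs to $G_s$.
2. If $\Gamma(x)>3b$, then $x\in C_{W(x)}$. Indeed, the lead exceeds $2b+2\kappa$, so the first runner at $x$ is also first at every $x^S$.

**The score tracks the lead.** Any two datasets $x',x''\in G_s$ satisfy
$$
|\phi_s(x')-\phi_s(x'')|\le4\lambda\,d(x',x'')+4\kappa .
$$
If their distance is at most $R$, this follows by comparing both with their common erasure. Otherwise it follows from $4\lambda\,d(x',x'')>4b$. By (4.5) and item 1, on $\mathcal E$ we have
$$
\phi_s(x)-4\kappa\le f_s(x)\le\phi_s(x). \tag{B.4}
$$

**Comparison with an ideal seed.** Let $\pi\propto e^{2f_s(x)}\nu$ be the law of the seed in Algorithm 1, and let $\pi^*\propto e^{2\phi_s(x)}\nu$. By (4.3), the normalizing constant of $\pi^*$ satisfies
$$
Z^*\ge e^{8b}\,\nu(\Gamma(x)\ge4b)=e^{4b}.
$$
For nonnegative functions $F,H$ with positive means, the total variation distance between their normalized versions is at most $\mathbb E|F-H|/\mathbb EH$. Using (B.4) on $\mathcal E$ and (B.3) off it, we get
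$$
\mathrm{TV}(\pi,\pi^*)\le8\kappa+\frac{e^{8b}\,\nu(\mathcal E^c)}{Z^*}\le26e^{-b}. \tag{B.5}
$$

**The output under the ideal seed.** The density of $\pi^*$ depends on $s$ only through $\Gamma(x)$. By (4.3), the winner $W(x)$ still has law exactly $p$ under $\pi^*$. Moreover,
$$
\pi^*(\mathcal E^c)\le\frac{e^{8b}\,\nu(\mathcal E^c)}{Z^*}\le18e^{-b},\qquad
\pi^*(\Gamma(x)\le3b)=\frac1{Z^*}\int_0^{3b}e^{2u}e^{-u}\,du\le e^{-b}.
$$
Outside these two events, item 2 and (4.4) give $g_s(x)=W(x)$ and $D_{g_s}(x)-1\ge\lfloor R/2\rfloor\ge R/4$. The threshold of the test is $1+\frac2\varepsilon\log\frac1\delta\le1+R/8$. The test therefore fails with probability at most
$$
\Pr[\mathrm{Lap}(2/\varepsilon)\le-R/8]=\tfrac12e^{-\varepsilon R/16}\le e^{-b}.
$$
With the ideal seed, the output thus equals $W(x)\sim p$ except with probability $20e^{-b}$. Adding (B.5) gives a total error of at most $46e^{-b}$. ∎

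### B.3 Theorem 2

Put $\lambda=\varepsilon'/32\ge\varepsilon$ and $R=\log\frac1{2\delta}\big/(\log n+\varepsilon')\ge2$. Fix $z_0\in\mathcal Z$, and let $w_u$ be the output law of $M$ on $u$ with every erasure replaced by $z_0$. For nonempty $S$, let $S^-$ be $S$ without its largest element. Define
$$
V_x=\sum_{1\le|S|\le R}\Big[\big(w_{x^S}-e^\varepsilon w_{x^{S^-}}\big)_++\big(w_{x^{S^-}}-e^\varepsilon w_{x^S}\big)_+\Big].
$$
Erasing the elements of $S$ in increasing order gives both inequalities in (4.1). There are at most $n^R$ sets in the sum, so
$$
\sum_yV_x(y)\le2n^R\delta=e^{-\varepsilon'R}\le e^{-9\lambda R}.
$$
Lemma 2 applies with $\delta'=e^{-\varepsilon'R/16}$. Its error is $50e^{-\lambda R}=50\sqrt{\delta'}$. ∎

### B.4 Proposition 4

**(a)** Since $N\ge24nR$, Lemma 1 applies, with $\lambda R\le\beta$ and $\zeta\le\beta^2$. Let $p_x$ be the law of $M_N(x)$. Draw $s\sim\nu$, and take $g=g_s$ from Section 4.2.

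By (4.3), the winner $y=W(x)$ has law $p_x$. It satisfies $V_x(y)\le\beta p_x(y)$ except with probability $\zeta/\beta\le\beta$. In that case, for all $|S|\le R$,
$$
w_{x^S}(y)\ge(e^{-\beta}-\beta)\,p_x(y)\ge(1-2\beta)\,p_x(y).
$$
The first runner thus arrives at $x^S$ by time $T_1(x)/(1-2\beta)$. No runner arrives earlier at $x^S$ than at $x$, because $w_{x^S}\le w_x$. Hence $x\in C_y$ whenever $T_1(x)/T_2(x)<1-2\beta$, which has probability $1-2\beta$. Altogether $x\in C_{W(x)}$ with probability at least $1-3\beta$, and (4.4) gives both claims.

**(b)** Put $K=\lceil5\log(|\mathcal Y|/\beta)\rceil$, $R=\sqrt{2K/\rho}$ and $N=\lceil6nR/\beta\rceil$. Draw $s\sim\nu$ and independent uniform codewords $c(y)\in\{\pm1\}^K$ for $y\in\mathcal Y$. Let $A_i^\pm$ be the union of the cores $C_y$ with $c_i(y)=\pm1$. Define the queries
$$
q_i(x)=\min\{R,d(x,A_i^-)\}-\min\{R,d(x,A_i^+)\},\qquad i\in[K].
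$$
Add independent $\mathcal N(0,R^2)$ noise to each query, and output the $y$ for which $R\,c(y)$ is nearest to the vector of answers.

A query of sensitivity $\Delta$ with noise variance $\tau^2$ is $\Delta^2/(2\tau^2)$-zero-concentrated DP, and these parameters add (Bun & Steinke, 2016). Each $q_i$ has sensitivity at most two, so the total is $2K/R^2=\rho$.

If $x\in C_y$, then $q(x)=R\,c(y)$, because distinct cores are more than $R$ apart. A competing codeword that differs from $c(y)$ in $\ell$ positions is at least as near to the answers with probability at most $e^{-\ell/2}$. Averaging over the codewords and taking a union bound, decoding fails with probability at most
$$
|\mathcal Y|\Big(\frac{1+e^{-1/2}}2\Big)^K\le|\mathcal Y|\,e^{-K/5}\le\beta.
$$
By the proof of (a), the output equals $W(x)\sim p_x$ except with probability $4\beta$. ∎
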